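\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\EE}{\mathcal E}
\newcommand{\DD}{\mathcal D}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\UR}{\mathcal U_R}
\newcommand{\ub}{\overline u}
\newcommand{\rb}{\overline\rho}
\newcommand{\mb}{\overline\mu}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\quad}

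\title{A short proof of the optimality conditions for the\\
velocity control of a viscous Cahn--Hilliard system\\
with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the results of Colli, Gilardi and Sprekels on the
velocity control of a convective Cahn--Hilliard system with dynamic boundary
conditions. The viscosities are positive, the potentials are of logarithmic
type with second derivatives bounded from below, and the initial datum is
regular and separated from the pure phases. On functions with zero
bulk-surface mean, and in a suitable inner product, the truncated state system,
the linearized system and the adjoint system are all Lipschitz perturbations of
one symmetric parabolic equation. A single contraction lemma therefore solves
all three. We obtain the Fr\'echet differentiability of the control-to-state
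map, the existence of an optimal control and the first-order necessary
conditions, without using any earlier result on the state system. As in the
original paper, the variational adjoint system is treated for costs that do not
involve the chemical potential. For the full cost we prove the same optimality
condition with an adjoint state defined by transposition.
\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\mathbb R^3$ is a bounded domain with smooth boundary
$\Gamma$ and outer normal $\nu$, and $\nabla_\Gamma$, $\Delta_\Gamma$ are the
surface gradient and the Laplace--Beltrami operator. Given $T>0$, we write
$Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. The following problem
was posed in \cite{CGS}.

\medskip\noindent{\bf (CP)}\quad Minimize
\begin{align}
\mathcal J(\mu,\rho,u):={}&\frac{\beta_1}2\int_Q|\mu-\widehat\mu_Q|^2
+\frac{\beta_2}2\int_\Sigma|\mu_\Gamma-\widehat\mu_\Sigma|^2
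+\frac{\beta_3}2\int_Q|\rho-\widehat\rho_Q|^2
+\frac{\beta_4}2\int_\Sigma|\rho_\Gamma-\widehat\rho_\Sigma|^2\notag\\
&+\frac{\beta_5}2\int_\Omega|\rho(T)-\widehat\rho_\Omega|^2
+\frac{\beta_6}2\int_\Gamma|\rho_\Gamma(T)-\widehat\rho_\Gamma|^2
+\frac{\beta_7}2\int_Q|u|^2 \label{cost}
\end{align}
over $u\in\Uad$, where $\mu$, $\rho$ and their traces $\mu_\Gamma$,
$\rho_\Gamma$ satisfy
\begin{align}
&\partial_t\rho+u\cdot\nabla\rho-\Delta\mu=0,\qquad
\tau_\Omega\partial_t\rho-\Delta\rho+f'(\rho)=\mu\quad\text{in }Q,\label{s1}\\
&\partial_t\rho_\Gamma+\partial_\nu\mu-\Delta_\Gamma\mu_\Gamma=0,\qquad
\tau_\Gamma\partial_t\rho_\Gamma+\partial_\nu\rho-\Delta_\Gamma\rho_\Gamma
+f_\Gamma'(\rho_\Gamma)=\mu_\Gamma\quad\text{on }\Sigma,\label{s2}\\
&\rho(0)=\rho_0\ \text{ in }\Omega,\qquad
\rho_\Gamma(0)=\rho_{0|\Gamma}\ \text{ on }\Gamma.\label{s3}
\end{align}
The admissible set $\Uad$, specified in (A5) below, lies in
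\begin{align*}
\XX&:=L^2(0,T;Z)\cap L^\infty(Q)^3\cap H^1(0,T;L^3(\Omega)^3),\\
Z&:=\{w\in L^2(\Omega)^3:\ \operatorname{div}w=0\text{ in }\Omega,\
w\cdot\nu=0\text{ on }\Gamma\}.
\end{align*}
Here $\rho$ is the order parameter of a binary mixture stirred with velocity
$u$, and $\mu$ is the chemical potential. The model case for $f$ and $f_\Gamma$
is
\[
c_1\bigl((1+s)\ln(1+s)+(1-s)\ln(1-s)\bigr)-c_2s^2,\qquad |s|<1,\quad c_1,c_2>0.
\]

Colli, Gilardi and Sprekels \cite{CGS} proved that the control-to-state map is
Fr\'echet differentiable and that an optimal control exists. Their main result
is that, if $\beta_1=\beta_2=0$, the adjoint system has a unique solution
$(p,q)$ and every optimal control $\ub$, with order parameter $\rb$, satisfies
\begin{equation}\label{VI}
\int_Q(\rb\,\nabla p+\beta_7\ub)\cdot(v-\ub)\ge0\quad\text{for all }v\in\Uad.
\end{equation}
Their proof starts from the well-posedness, separation and stability theorems
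of \cite{CGSstate}. It solves the linearized system by a modified Galerkin
scheme and treats the Fr\'echet remainder by further energy estimates. The
adjoint system is regularized and then recovered through four uniform estimates
and a limit passage. Its uniqueness needs a separate argument, and
\eqref{VI} needs a product rule proved by interpolation. The same regularized
adjoint system is used for double obstacle potentials in \cite{CGSquench}.
Related work includes \cite{RS} on a nonlocal model, \cite{GS} on the
nonviscous case, \cite{GRS} on source controls, and \cite{CST}, where
differentiability for another viscous system is obtained from the implicit
function theorem.

We prove these results from one lemma. Let $A$ be the bulk-surface Laplacian,
$P$ the projection onto functions with zero mean, $N$ the inverse of $A$ on
such functions, and $\tau$ the multiplication by $(\tau_\Omega,\tau_\Gamma)$.
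After the chemical potential is eliminated, each of our systems reads
\begin{equation}\label{model}
(My)'+Ay=G(t,y),\qquad M:=N+P\tau.
\end{equation}
The operator $M$ defines an equivalent inner product on the zero-mean subspace
of $L^2$, also when $\tau_\Omega\ne\tau_\Gamma$. Moreover, convection composed
with $N$ is \emph{bounded} on $L^2$. So, once the potentials are truncated, $G$
is Lipschitz on $L^2$, and \eqref{model} is solved by contraction. For the
state system, the maximum principle shows that a truncation close enough to
$\pm1$ is never active. Differentiability follows by using one linear estimate
twice. The adjoint system reduces to the transpose of the linearized equation
and one scalar integration, and \eqref{VI} comes from the usual product rule.
The only limit passage in a differential equation is the one along a minimizing
sequence.

Several ingredients are borrowed. Reducing the state system to the zero-mean
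space is classical; for these boundary conditions see \cite{CF,CGSstate}. The
closest earlier argument is in \cite{CGSbdry} (see also
\cite[Sect.~4.1]{CFGS}). There, for a boundary control problem without
convection and with a no-flux condition for $\mu$, the adjoint system is
decoupled by writing $p$ as $Nq$ plus a mean value. The bound for the mean of
$\mu$ uses a well-known inequality found in \cite{MZ}, and deducing separation
from a bound on $\mu$ is also the route of \cite{CGSstate}. Our contribution is
to place all three convective systems in the form \eqref{model} and to shorten
the proofs accordingly.

Section~\ref{sec:state} contains the assumptions, the basic lemma and the
analysis of the state system. Differentiability is proved in
Section~\ref{sec:frechet}. Section~\ref{sec:control} treats {\bf (CP)}; the
main result is Theorem~\ref{thm:main}, and Proposition~\ref{prop:full} covers
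arbitrary $\beta_1,\beta_2\ge0$.

We write $\|\cdot\|_p$ for $L^p$ norms and a prime for time derivatives of
vector-valued functions. The letter $c$ denotes constants that depend only on
$\Omega$, $T$, the data in (A1)--(A3) and the radius $R$ in (A6).

\section{General assumptions and the state system}\label{sec:state}

Let
\begin{gather*}
\HH:=L^2(\Omega)\times L^2(\Gamma),\qquad
\VV:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):\ v_\Gamma=v_{|\Gamma}\},\\
\WW:=\VV\cap\bigl(H^2(\Omega)\times H^2(\Gamma)\bigr),\\
\EE:=H^1(0,T;\HH)\cap L^\infty(0,T;\VV)\cap L^2(0,T;\WW),\qquad
\YY:=L^2(0,T;\WW)\times\EE.
\end{gather*}
A pair $(v,v_\Gamma)$ is denoted by the single letter $v$, and a number $s$ is
identified with $(s,s)$. Products and inequalities are taken componentwise.
In integrals over $\Omega$ or $Q$, the bulk component is meant. The inner
product and norm of $\HH$ are $(\cdot,\cdot)$ and $\|\cdot\|$. We assume the
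following.
\begin{description}
\item[(A1)] $\rho_0\in\WW$ and $\|\rho_0\|_\infty<1$.
\item[(A2)] $\tau_\Omega>0$ and $\tau_\Gamma>0$.
\item[(A3)] $f,f_\Gamma\in C^3(-1,1)$, both $f'(s)$ and $f_\Gamma'(s)$ tend to
$\pm\infty$ as $s\to\pm1$, and $f'',f_\Gamma''\ge-L$ for some $L\ge0$.
\item[(A4)] $\beta_1,\dots,\beta_7\ge0$, and the targets in \eqref{cost} are
square integrable.
\item[(A5)] $\Uad:=\{u\in\XX:\ |u|\le\overline U\text{ a.e.},\
\|u\|_\XX\le R_0\}$ is nonempty, where $\overline U\in L^\infty(Q)$ and $R_0>0$.
\item[(A6)] $R>0$ is such that $\Uad\subset\UR:=\{u\in\XX:\ \|u\|_\XX<R\}$.
\end{description}

\begin{remark}
These are the assumptions of \cite{CGS}, up to two points. First, we do not
need the condition that $f_\Gamma'$ dominate $f'$. Second, the lower bound on
$f''$ and $f''_\Gamma$ is not printed in \cite{CGS}. It is, however, a
hypothesis of the state theorem that \cite{CGS} quotes from \cite{CGSstate};
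see (2.17)--(2.18) there. We use the bound only to prove
Theorem~\ref{thm:state}. Sections~\ref{sec:frechet} and~\ref{sec:control} need
only the existence of states satisfying \eqref{bounds}, which is part of that
quoted theorem. (Uniqueness among such states is automatic, since $f'$ and
$f'_\Gamma$ are Lipschitz on $[-r,r]$.) So these sections apply whenever the
quoted theorem holds.
\end{remark}

\step{The operators}
Put $\tau:=(\tau_\Omega,\tau_\Gamma)$, $F(v):=(f'(v),f'_\Gamma(v_\Gamma))$ and
\[
a(y,v):=\int_\Omega\nabla y\cdot\nabla v
+\int_\Gamma\nabla_\Gamma y_\Gamma\cdot\nabla_\Gamma v_\Gamma,\qquad
\mean v:=\frac{(v,1)}{(1,1)},\qquad Pv:=v-\mean v.
\]
Let $\HH_0:=P\HH$ and $\VV_0:=P\VV$, and let $A:\VV\to\VV^*$ be the operator
associated with $a$. For $y\in\WW$, Green's formula gives
$Ay=(-\Delta y,\partial_\nu y-\Delta_\Gamma y_\Gamma)\in\HH_0$.

By Poincar\'e's inequality, $a$ is coercive on $\VV_0$. Hence each $g\in\HH_0$
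determines a unique $Ng\in\VV_0$ with $ANg=g$. Elliptic regularity shows that
$N:\HH_0\to\WW$ is bounded. Indeed, $y=Ng$ has $\Delta y\in L^2(\Omega)$, so
$\partial_\nu y\in H^{-1/2}(\Gamma)$. The equation on $\Gamma$ gives
$y_\Gamma\in H^{3/2}(\Gamma)$, whence $y\in H^2(\Omega)$. Then
$\partial_\nu y\in L^2(\Gamma)$, and so $y_\Gamma\in H^2(\Gamma)$.

Since $(Ng,v)=a(Ng,Nv)$ for $g,v\in\HH_0$, the bounded operator
\[
M:=N+P\tau:\HH_0\to\HH_0
\]
is symmetric, and $(Mv,v)\ge\min\{\tau_\Omega,\tau_\Gamma\}\|v\|^2$.

For $u\in Z\cap L^\infty(\Omega)^3$ and $y\in\VV$, let
$B_uy:=(u\cdot\nabla y,0)$. We have $\int_\Omega u\cdot\nabla w=0$ for all
$w\in H^1(\Omega)$, and by density for all $w\in W^{1,1}(\Omega)$. The choices
$w=y$ and $w=yv$ give
\begin{equation}\label{skew}
B_uy\in\HH_0,\qquad (B_uy,v)=-\int_\Omega y\,u\cdot\nabla v
\quad\text{for }y,v\in\VV.
\end{equation}
Therefore $NB_u$ extends to the operator $C_u:\HH\to\HH_0$ defined by
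\begin{equation}\label{C}
(C_uy,v):=-\int_\Omega y\,u\cdot\nabla Nv\quad(v\in\HH_0),
\qquad\text{and}\qquad\|C_uy\|\le c\,\|u\|_3\|y\|.
\end{equation}
The bound holds because $\|\nabla Nv\|_6\le c\|v\|$. Note that
$\XX\subset C^0([0,T];L^3(\Omega)^3)$, so $t\mapsto C_{u(t)}$ is continuous in
the operator norm for $u\in\XX$.

The first lemma eliminates the chemical potential.

\begin{lemma}\label{lem:elim}
Let $z,e\in\HH$, $b\in\HH_0$ and $\mu:=\tau z+e$. Then
\[
\mu\in\WW\ \text{ and }\ z+A\mu+b=0
\quad\Longleftrightarrow\quad
z\in\HH_0\ \text{ and }\ Mz+Pe+Nb=0.
\]
In this case, $P\mu=-N(z+b)$.
\end{lemma}

\begin{proof}
Each side says that $z\in\HH_0$ and $P\mu=-N(z+b)$.
\end{proof}

\step{The parabolic equation}
We equip $\HH_0$ with the equivalent inner product $(M\cdot,\cdot)$. In the
resulting Hilbert triplet, $\HH_0$ is embedded in $\VV_0^*$ by
$y\mapsto(My,\cdot)$. Let
\[
\DD:=\{y\in L^2(0,T;\VV_0):\ My\in H^1(0,T;\VV_0^*)\}.
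\]
We use two textbook facts about a symmetric coercive form in a Hilbert triplet
\cite[Sects.~III.1--III.2]{Sh}. First, $\DD\subset C^0([0,T];\HH_0)$, and for
$y,z\in\DD$ the function $(My,z)$ is absolutely continuous, with
\begin{equation}\label{product}
\frac d{dt}(My,z)=\langle(My)',z\rangle+\langle(Mz)',y\rangle.
\end{equation}
Second, for $g\in L^2(0,T;\HH_0)$ and $y_0\in\HH_0$ there is exactly one
$y\in\DD$ with
\begin{equation}\label{heat}
(My)'+Ay=g\quad\text{in }\VV_0^*,\qquad y(0)=y_0,
\end{equation}
and, if $y_0=0$, its norm in $H^1(0,T;\HH)\cap L^\infty(0,T;\VV)$ is at most
$c\|g\|_{L^2(0,T;\HH)}$. In the latter case $y=N(g-My')$, so that
\begin{equation}\label{maxreg}
\|y\|_\EE\le c\,\|g\|_{L^2(0,T;\HH)}.
\end{equation}

Testing \eqref{heat} by $y$ gives $\frac12\frac d{dt}(My,y)\le(g,y)$. Apply
Gronwall's lemma to $(\varepsilon+(My,y))^{1/2}$ and let $\varepsilon\to0$. For
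$\Lambda\ge0$ and $0\le k\in L^1(0,T)$, we find that
\begin{equation}\label{energy}
(g,y)\le\Lambda\|y\|^2+k\|y\|\ \text{ a.e.}\quad\Longrightarrow\quad
\|y(t)\|\le c_\Lambda\Bigl(\|y_0\|+\int_0^tk\Bigr).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $G:(0,T)\times\HH_0\to\HH_0$ be measurable in the first variable and
$\Lambda$-Lipschitz in the second, with $G(\cdot,0)\in L^2(0,T;\HH_0)$. For
each $y_0\in\HH_0$, equation \eqref{model} has a unique solution $y\in\DD$ with
$y(0)=y_0$. If $y_0=0$, then $y\in\EE$ and
$\|y\|_\EE\le c_\Lambda\|G(\cdot,0)\|_{L^2(0,T;\HH)}$.
\end{lemma}

\begin{proof}
For $w\in C^0([0,T];\HH_0)$, let $\Phi w$ solve \eqref{heat} with
$g=G(\cdot,w)$. By \eqref{energy},
\[
\|(\Phi w_1-\Phi w_2)(t)\|\le c\Lambda\int_0^t\|w_1-w_2\|.
\]
Thus some iterate of $\Phi$ is a contraction, and $\Phi$ has a unique fixed
point $y$. If $y_0=0$, then \eqref{energy} with $k=\|G(\cdot,0)\|$ bounds $y$,
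and hence $G(\cdot,y)$, in $L^2(0,T;\HH)$ by
$c_\Lambda\|G(\cdot,0)\|_{L^2(0,T;\HH)}$. Now use \eqref{maxreg}.
\end{proof}

A solution to \eqref{s1}--\eqref{s3} is a pair $(\mu,\rho)\in\YY$ with
$|\rho|<1$ a.e.\ and
\begin{equation}\label{state}
\rho'+A\mu+B_u\rho=0,\qquad \tau\rho'+A\rho+F(\rho)=\mu,\qquad\rho(0)=\rho_0.
\end{equation}
By \eqref{skew}, testing these equations by elements of $\VV$ gives the
variational form used in \cite{CGS}. The next theorem is the part of the theory
in \cite{CGSstate} that we need. We include a proof, since
Lemma~\ref{lem:basic} provides a short one.

\begin{theorem}\label{thm:state}
Assume {\rm(A1)--(A3)}. For each $u\in\UR$, problem \eqref{state} has a unique
solution $\Sol(u):=(\mu,\rho)$. There are $r\in(0,1)$ and $K_1>0$, independent
of $u\in\UR$, such that
\begin{equation}\label{bounds}
|\rho|\le r,\qquad
\|\mu\|_{L^\infty(0,T;\WW)}
+\|\rho\|_{W^{1,\infty}(0,T;\HH)\cap L^\infty(0,T;\WW)}\le K_1.
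\end{equation}
\end{theorem}

\begin{proof}
Let $m_0:=\mean\rho_0$. Fix $r_1\in(\|\rho_0\|_\infty,1)$ such that $sF(s)\ge0$
for $r_1\le|s|<1$. For $r\in[r_1,1)$, set
$F_r(s):=F(\max\{-r,\min\{s,r\}\})$. This function is Lipschitz, and
$F_r'\ge-L$. In this proof, $c$ does not depend on $r$.

\step{The truncated problem}
Apply Lemma~\ref{lem:elim} with $z=\rho'$, $e=A\rho+F_r(\rho)$ and $b=B_u\rho$.
Then \eqref{state}, with $F_r$ in place of $F$, is equivalent to
\begin{equation}\label{reduced}
\RR(\rho):=M\rho'+A\rho+PF_r(\rho)+C_u\rho=0,\qquad
\mean\rho=m_0,\qquad\rho(0)=\rho_0,
\end{equation}
together with the definition $\mu:=\tau\rho'+A\rho+F_r(\rho)$.
Lemma~\ref{lem:basic}, applied to $y=\rho-\rho_0$, gives a solution
$\rho\in\EE$.

Let $\rho_1,\rho_2\in\EE$ both have mean $m_0$. Then $y=\rho_1-\rho_2$ solves
\eqref{heat} with
\[
g=\RR(\rho_1)-\RR(\rho_2)-P\bigl(F_r(\rho_1)-F_r(\rho_2)\bigr)-C_uy.
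\]
By \eqref{C}, we have
$(g,y)\le(L+c)\|y\|^2+\|\RR(\rho_1)-\RR(\rho_2)\|\,\|y\|$. So \eqref{energy}
gives
\begin{equation}\label{compare}
\|(\rho_1-\rho_2)(t)\|\le c\,\|(\rho_1-\rho_2)(0)\|
+c\int_0^t\|\RR(\rho_1)-\RR(\rho_2)\|.
\end{equation}
The same argument works on shorter time intervals. It also applies, with $F$ in
place of $F_r$, to two solutions of \eqref{state}, and this proves uniqueness.

\step{First a priori estimate}
Compare $\rho$ with the stationary function $\rho_0$. Since
$F_r(\rho_0)=F(\rho_0)$, we have $\|\RR(\rho_0)\|\le c$, and \eqref{compare}
yields $\|\rho(t)-\rho_0\|\le ct$. Next, compare $\rho$ with
$\rho(\cdot+\sigma)$ on $[0,T-\sigma]$. We have
\[
\RR(\rho(\cdot+\sigma))(t)=C_{u(t)-u(t+\sigma)}\,\rho(t+\sigma),
\]
and therefore
\[
\|\rho(t+\sigma)-\rho(t)\|\le c\,\sigma
+c\int_0^{T-\sigma}\|u(s+\sigma)-u(s)\|_3\,ds\le c\,\sigma.
\]
Thus $\|\rho\|_{W^{1,\infty}(0,T;\HH)}\le c$.

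\step{Second a priori estimate}
With $\theta:=r_1-|m_0|>0$, we have
\[
F_r(s)(s-m_0)\ge\theta|F_r(s)|-c\quad\text{for all }s\in\mathbb R.
\]
Indeed, for $|s|\ge r_1$ both factors have the sign of $s$ and
$|s-m_0|\ge\theta$, while for $|s|\le r_1$ all terms are bounded. Testing
\eqref{reduced} by $\rho-m_0$ and using the first estimate, we obtain
\[
a(\rho,\rho)+\theta\|F_r(\rho)\|_1\le c-(M\rho'+C_u\rho,\rho-m_0)\le c
\quad\text{a.e.\ in }(0,T).
\]
Hence $\mean\mu=\mean(\tau\rho'+F_r(\rho))$ is bounded. Also
$\|B_u\rho\|\le c$, so $P\mu=-N(\rho'+B_u\rho)$ is bounded in $\WW$. Since
$\WW\subset L^\infty(\Omega)\times L^\infty(\Gamma)$, we conclude that
\[
\|\mu\|_{L^\infty(0,T;\WW)}\le c\quad\text{and}\quad|\mu|\le K,
\qquad\text{with $K$ independent of $r$ and $u$.}
\]

\step{Separation}
Now fix $r$ so close to $1$ that $F(r)\ge K$ and $F(-r)\le-K$. Test
$\tau\rho'+A\rho+F_r(\rho)=\mu$ by $w:=(\rho-r)^+$. Since $F_r(\rho)=F(r)$
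where $w>0$, we get
\[
\frac12\frac d{dt}(\tau w,w)+a(w,w)=(\mu-F(r),w)\le0.
\]
As $w(0)=0$, it follows that $\rho\le r$. In the same way, $\rho\ge-r$. Hence
$F_r(\rho)=F(\rho)$, and $(\mu,\rho)$ solves \eqref{state}. Finally,
$P\rho=N(\mu-\tau\rho'-F(\rho))$ is bounded in $L^\infty(0,T;\WW)$.
\end{proof}

From now on $r$ is fixed, and $K_2$ is a bound for both components of $|F'|$
and $|F''|$ on $[-r,r]$.

\section{Fr\'echet differentiability of the control-to-state operator}
\label{sec:frechet}

We consider the linear system
\begin{equation}\label{lin}
\xi'+A\eta+B_u\xi+b=0,\qquad\tau\xi'+A\xi+\psi\xi+g=\eta,\qquad\xi(0)=0,
\end{equation}
and call $(u,\psi,b,g)$ its data.

\begin{theorem}\label{thm:lin}
Assume {\rm(A1)--(A3)}. Let $u\in\UR$, $\psi\in L^\infty(Q)\times
L^\infty(\Sigma)$ with $|\psi|\le K_2$, $b\in L^2(0,T;\HH_0)$ and
$g\in L^2(0,T;\HH)$. Then \eqref{lin} has a unique solution $(\eta,\xi)\in\YY$,
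and
\begin{equation}\label{linest}
\|(\eta,\xi)\|_\YY\le c\bigl(\|b\|_{L^2(0,T;\HH)}+\|g\|_{L^2(0,T;\HH)}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:elim}, system \eqref{lin} says that $\eta$ is given by its
second equation and that $\xi$ is an $\HH_0$-valued solution of
\begin{equation}\label{linred}
M\xi'+A\xi+\KK(t)\xi=-Nb-Pg,\qquad\xi(0)=0,
\end{equation}
where $\KK(t)v:=P(\psi(t)v)+C_{u(t)}v$. The operators $\KK(t)$ are uniformly
bounded on $\HH_0$. So Lemma~\ref{lem:basic} gives existence, uniqueness and
the bound for $\xi$ in $\EE$. The second equation in \eqref{lin} then bounds
$\eta$ in $L^2(0,T;\HH)$, and $P\eta=-N(\xi'+B_u\xi+b)$ bounds it in
$L^2(0,T;\WW)$.
\end{proof}

Fix $\ub\in\UR$, and let $(\mb,\rb):=\Sol(\ub)$ and
$\overline\psi:=F'(\rb)$. For $h\in\XX$, the \emph{linearized system} is
\eqref{lin} with data $(\ub,\overline\psi,B_h\rb,0)$. We denote its solution by
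$(\eta^h,\xi^h)$. Since $\|B_h\rb\|_{L^2(0,T;\HH)}\le c\|h\|_\infty$, the map
$h\mapsto(\eta^h,\xi^h)$ is linear and bounded from $\XX$ to $\YY$.

\begin{theorem}\label{thm:frechet}
Assume {\rm(A1)--(A3)}. If $\ub$ and $\ub+h$ belong to $\UR$, then
\[
\|\Sol(\ub+h)-\Sol(\ub)-(\eta^h,\xi^h)\|_\YY\le c\,\|h\|_\infty^2.
\]
In particular, $\Sol:\UR\subset\XX\to\YY$ is Fr\'echet differentiable, with
$D\Sol(\ub)h=(\eta^h,\xi^h)$.
\end{theorem}

\begin{proof}
Let $(z,y):=\Sol(\ub+h)-\Sol(\ub)$. Subtracting the state equations shows that
$(z,y)$ solves \eqref{lin} with data
\[
\Bigl(\ub+h,\ \int_0^1F'(\rb+sy)\,ds,\ B_h\rb,\ 0\Bigr).
\]
As $|\rb+sy|\le r$, estimate \eqref{linest} applies and gives
$\|y\|_\EE\le c\|h\|_\infty$.

Subtracting the linearized system as well, we see that $(z-\eta^h,y-\xi^h)$
solves \eqref{lin} with data $(\ub,\overline\psi,B_hy,g)$, where
\[
g:=F(\rb+y)-F(\rb)-F'(\rb)y,\qquad|g|\le K_2|y|^2.
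\]
Since $\VV\subset L^4(\Omega)\times L^4(\Gamma)$, we have
\[
\|B_hy\|_{L^2(0,T;\HH)}+\|g\|_{L^2(0,T;\HH)}
\le c\,\|h\|_\infty\|y\|_\EE+c\,\|y\|_\EE^2\le c\,\|h\|_\infty^2.
\]
A second use of \eqref{linest} completes the proof.
\end{proof}

The space $\YY$ embeds continuously in
$L^2(0,T;\VV)\times(H^1(0,T;\HH)\cap L^\infty(0,T;\VV))$, which is the target
space used in \cite{CGS}. To differentiate the cost, we set
\begin{gather*}
\varphi_\mu:=\bigl(\beta_1(\mb-\widehat\mu_Q),
\beta_2(\mb_\Gamma-\widehat\mu_\Sigma)\bigr),\qquad
\varphi_\rho:=\bigl(\beta_3(\rb-\widehat\rho_Q),
\beta_4(\rb_\Gamma-\widehat\rho_\Sigma)\bigr),\\
\varphi_T:=\bigl(\beta_5(\rb(T)-\widehat\rho_\Omega),
\beta_6(\rb_\Gamma(T)-\widehat\rho_\Gamma)\bigr),\\
\ell(\eta,\xi):=\int_0^T\bigl[(\varphi_\mu,\eta)+(\varphi_\rho,\xi)\bigr]
+(\varphi_T,\xi(T)).
\end{gather*}

\begin{corollary}\label{cor:nec}
Assume {\rm(A1)--(A6)}, and let $\ub$ solve {\bf(CP)}. For $v\in\Uad$ and
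$h:=v-\ub$,
\begin{equation}\label{nec}
\ell(\eta^h,\xi^h)+\beta_7\int_Q\ub\cdot h\ge0.
\end{equation}
\end{corollary}

\begin{proof}
The set $\Uad$ is convex, so $s\mapsto\mathcal J(\Sol(\ub+sh),\ub+sh)$ attains
its minimum over $[0,1]$ at $0$. By the chain rule, its derivative there is the
left side of \eqref{nec}.
\end{proof}

\section{The optimal control problem}\label{sec:control}

Existence follows from the direct method, as in \cite{CGS}.

\begin{theorem}\label{thm:exist}
Under {\rm(A1)--(A6)}, problem {\bf(CP)} has a solution.
\end{theorem}

\begin{proof}
Let $(u_n)$ be a minimizing sequence and $(\mu_n,\rho_n):=\Sol(u_n)$. Along a
subsequence, $u_n\to\ub$ weakly star in each of the three spaces defining
$\XX$, and $(\mu_n,\rho_n)\to(\mb,\rb)$ weakly star in the spaces appearing in
\eqref{bounds}. Convexity and the lower semicontinuity of norms give
$\ub\in\Uad$.

The embedding of $H^1(0,T;\HH)\cap L^2(0,T;\WW)$ in $L^2(0,T;\VV)$ is compact
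\cite[Cor.~4]{Si}, so $\rho_n\to\rb$ strongly in $L^2(0,T;\VV)$. Hence
$|\rb|\le r$, and in $L^2(0,T;\HH)$ we have $F(\rho_n)\to F(\rb)$ strongly and
$B_{u_n}\rho_n\to B_{\ub}\rb$ weakly. Moreover, $\rho_n(t)\to\rb(t)$ weakly in
$\HH$ for $t=0,T$. Thus $(\mb,\rb)=\Sol(\ub)$, and $\ub$ is optimal by the weak
lower semicontinuity of $\mathcal J$.
\end{proof}

We turn to the adjoint system of \cite{CGS}, which corresponds to
$\beta_1=\beta_2=0$. One seeks
\begin{equation}\label{adjreg}
p\in L^\infty(0,T;\VV),\quad q\in L^\infty(0,T;\HH)\cap L^2(0,T;\VV),\quad
p+\tau q\in H^1(0,T;\VV^*)
\end{equation}
such that, for all $v\in\VV$ and a.e.\ in $(0,T)$,
\begin{gather}
-\langle(p+\tau q)',v\rangle+a(q,v)+(\overline\psi q,v)
-\int_\Omega v\,\ub\cdot\nabla p=(\varphi_\rho,v),\label{adj1}\\
a(p,v)=(q,v),\label{adj2}
\end{gather}
and such that
\begin{equation}\label{adj3}
(p+\tau q)(T)=\varphi_T\quad\text{in }\VV^*.
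\end{equation}
From here on, $\KK(t)$ is the operator in \eqref{linred} with $u=\ub$ and
$\psi=\overline\psi$, and $\KK(t)^*$ is its adjoint in $\HH_0$ with respect to
$(\cdot,\cdot)$.

\begin{theorem}\label{thm:adj}
Assume {\rm(A1)--(A4)}, and let $\ub\in\UR$. Then \eqref{adj1}--\eqref{adj3}
has a unique solution satisfying \eqref{adjreg}. Moreover, $Pp=Nq$, and $q$ is
the unique solution in $\DD$ of
\begin{equation}\label{adjred}
-(Mq)'+Aq+\KK(t)^*q=P\varphi_\rho\quad\text{in }\VV_0^*,\qquad
Mq(T)=P\varphi_T.
\end{equation}
\end{theorem}

\begin{proof}
Equation \eqref{adj2} says exactly that $q\in\HH_0$ and $Pp=Nq$. In this case
$P(p+\tau q)=Mq$. We take $q$ and $m:=\mean(p+\tau q)$ as new unknowns, so that
\begin{equation}\label{change}
p=Nq+m-\mean(\tau q),\qquad p+\tau q=Mq+m.
\end{equation}
Since $\VV=\VV_0\oplus\mathbb R$ and $\DD\subset C^0([0,T];\HH_0)$, the
requirements \eqref{adjreg} are equivalent to $q\in\DD$ and $m\in H^1(0,T)$.

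By \eqref{C}, the convective term in \eqref{adj1} is
\[
-\int_\Omega v\,\ub\cdot\nabla p=-\int_\Omega v\,\ub\cdot\nabla Nq
=(C_{\ub}v,q),
\]
and it vanishes for $v=1$. Therefore \eqref{adj1} and \eqref{adj3} with
$v\in\VV_0$ amount to \eqref{adjred}, while with $v=1$ they amount to
\begin{equation}\label{ode}
-m'=\mean(\varphi_\rho-\overline\psi q),\qquad m(T)=\mean\varphi_T.
\end{equation}
After reversing time, Lemma~\ref{lem:basic} with initial value
$M^{-1}P\varphi_T$ gives a unique solution $q\in\DD$ of \eqref{adjred}. Then
\eqref{ode} determines $m$, and \eqref{change} determines $p$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A6)} and $\beta_1=\beta_2=0$. Let $\ub$ solve {\bf(CP)}, let
$(\mb,\rb)=\Sol(\ub)$, and let $(p,q)$ be the solution of
\eqref{adjreg}--\eqref{adj3}. Then
\[
\int_Q(\rb\,\nabla p+\beta_7\ub)\cdot(v-\ub)\ge0\quad\text{for all }v\in\Uad.
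\]
\end{theorem}

\begin{proof}
Let $h:=v-\ub$ and $\xi:=\xi^h$. By \eqref{linred}, $\xi\in\DD$ satisfies
$M\xi'+A\xi+\KK\xi=-C_h\rb$. Insert this equation and \eqref{adjred} in the
product rule \eqref{product}. The terms containing $A$ and $\KK$ cancel, and
\[
\frac d{dt}(Mq,\xi)=-(\varphi_\rho,\xi)-(C_h\rb,q)
=-(\varphi_\rho,\xi)+\int_\Omega\rb\,h\cdot\nabla p.
\]
Integrate over $(0,T)$, using $\xi(0)=0$, $Mq(T)=P\varphi_T$ and
$\xi(T)\in\HH_0$. Since $\varphi_\mu=0$, the result is
\begin{equation}\label{duality}
\ell(\eta^h,\xi^h)=\int_Q\rb\,h\cdot\nabla p.
\end{equation}
So \eqref{nec} is the asserted inequality.
\end{proof}

We close with a complement that is not needed for the results of \cite{CGS}.
The restriction $\beta_1=\beta_2=0$ can be dropped if the adjoint system is
understood by transposition, in the sense of Lions and Magenes \cite{LM}. In
that case we obtain only $L^2$ regularity for $q$. Let
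$\YY_0:=\{(\eta,\xi)\in\YY:\ \xi(0)=0\}$.

\begin{proposition}\label{prop:full}
Assume {\rm(A1)--(A6)}, and let $\ub$ solve {\bf(CP)}. There is a unique pair
$(p,q)\in L^2(0,T;\HH)^2$ such that, for all $(\eta,\xi)\in\YY_0$,
\begin{equation}\label{transp}
\int_0^T\bigl[(p,\xi'+A\eta+B_{\ub}\xi)
+(q,\tau\xi'+A\xi+\overline\psi\xi-\eta)\bigr]=\ell(\eta,\xi).
\end{equation}
Moreover, $p\in L^2(0,T;\WW)$, $Ap=q+\varphi_\mu$, and \eqref{VI} holds.
\end{proposition}

\begin{proof}
Consider the bounded operator
\[
\LL:\YY_0\to L^2(0,T;\HH)^2,\qquad
\LL(\eta,\xi):=(\xi'+A\eta+B_{\ub}\xi,\ \tau\xi'+A\xi+\overline\psi\xi-\eta).
\]
By Theorem~\ref{thm:lin}, it is injective, and its range contains every pair
$(g_1,g_2)$ with $\mean g_1=0$. For general $g_1$, put
$\kappa(t):=\int_0^t\mean g_1$. The first component of $\LL(0,\kappa)$ is
$\mean g_1$, so $(g_1,g_2)-\LL(0,\kappa)$ lies in the range. Thus $\LL$ is an
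isomorphism, and $(p,q)$ is the Riesz representative of $\ell\circ\LL^{-1}$.

Take $\xi=0$ in \eqref{transp}. Spatially constant $\eta$ give
$\mean(q+\varphi_\mu)=0$. The choices $\eta=Nw$ with $w\in L^2(0,T;\HH_0)$ then
give $Pp=N(q+\varphi_\mu)$, which proves the assertions on $p$. Finally,
$\LL(\eta^h,\xi^h)=(-B_h\rb,0)$. Hence \eqref{transp} and \eqref{skew} yield
\eqref{duality}, and \eqref{VI} follows from \eqref{nec}.
\end{proof}

\end{document}
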